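\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\D}{\mathsf{D}}
\DeclareMathOperator{\diag}{diag}

\title{Differentially Private Attention from One Gaussian Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention matrix can reveal the data from which it was computed. Gao, Song, Yang and Zhou proved that resampling the logit matrix from a Gaussian distribution gives differential privacy (DP) with a small error in the attention matrix.

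We give a short, self-contained proof of their theorem, for the same algorithm. Privacy and accuracy both follow from one pointwise inequality among three Gaussian densities, which is a consequence of Bernoulli's inequality. No concentration theorem, divergence formula or perturbation bound is needed. The proof also gives an error bound that is smaller by a factor of $n$, the number of tokens, and reduces the dependence of the sample size on $n$ from $n^2$ to $\log n$.
\end{abstract}

\section{INTRODUCTION}

Large language models are built from attention layers \cite{vsp+17}, and the inputs to these layers are often confidential. It is therefore natural to ask whether an attention matrix can be released with a formal privacy guarantee. Gao, Song, Yang and Zhou \cite{gsyz23} showed that this is possible for symmetric attention with small logits. Their algorithm replaces the logit matrix $A=XX^\top$ by the empirical covariance $B$ of $k$ samples from $\mathcal N(0,A)$.

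The algorithm is short, but its analysis uses five quoted results and eleven lemmas. Privacy is obtained from the theory of sub-exponential random variables. Accuracy is obtained separately, from a covariance concentration theorem followed by a perturbation analysis. We show that one elementary lemma, applied twice, is enough.

\subsection{Key Definitions}

We work in the model of \cite{gsyz23}. Throughout, $\mathcal D\subseteq\R^{n\times d}$ is the set of admissible datasets.

\begin{definition}[Attention matrix]
Let $f\in\{\exp,\cosh\}$ act on matrices entry by entry. The attention matrix of $M\in\R^{n\times n}$ is $\D(M)^{-1}f(M)$, where $\D(M):=\diag(f(M)\mathbf 1_n)$.
\end{definition}

\begin{definition}[Good dataset]
For $\alpha,\eta>0$, a dataset $X$ is $(\alpha,\eta)$-good if its columns have Euclidean norm at most $\alpha$ and $XX^\top\succeq\eta I$.
\end{definition}

\begin{definition}[Neighbors]
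Fix $\beta>0$. Two datasets $X,\wt X\in\mathcal D$ are neighbors if they differ in a single column, by a vector of Euclidean norm at most $\beta$.
\end{definition}

\begin{definition}[Differential privacy \cite{dmns06,dkm+06}]
A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if, for all neighbors $X,\wt X$ and all measurable sets $\mathcal O$ of outputs,
\[
\Pr[\mathcal A(X)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\wt X)\in\mathcal O]+\delta.
\]
\end{definition}

\subsection{Our Result}

Our contribution is a simpler proof of the following theorem.

\begin{theorem}[Theorem 4.1 in \cite{gsyz23}]\label{thm:source}
Let $d\ge n$, $f\in\{\exp,\cosh\}$, $r,\epsilon,\delta\in(0,0.1)$ and $\gamma\in(0,1)$. For a positive integer $k$, put
\begin{align}\label{eq:parameters}
\Delta:=0.1\min\Big\{\frac{\epsilon}{\sqrt{k\log(1/\delta)}},\frac{\epsilon}{\log(1/\delta)}\Big\},
\qquad
\rho:=\sqrt{\frac{n^2+\log(1/\gamma)}{k}}+\frac{n^2+\log(1/\gamma)}{k}.
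\end{align}
Assume that every dataset in $\mathcal D$ is $(\alpha,\eta)$-good, and that $\eta<r$, $2\alpha\beta\sqrt n/\eta<\Delta$ and $\rho<0.1\epsilon$. Assume also that all neighbors $X,\wt X$ satisfy
\begin{align}\label{eq:sensitivity}
\|(XX^\top)^{1/2}(\wt X\wt X^\top)^{-1}(XX^\top)^{1/2}-I\|_F\le\Delta.
\end{align}
Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP. Moreover, if $X\in\mathcal D$ and $A=XX^\top$ has $\|A\|_\infty\le r$, then with probability at least $1-\gamma$ the output $B$ satisfies
\[
\|\D(A)^{-1}f(A)-\D(B)^{-1}f(B)\|_\infty\le4(1+\epsilon+2r)r.
\]
\end{theorem}

The argument proves somewhat more at no extra cost (Theorem~\ref{thm:main}). The error bound can be divided by $n$, and the condition on $\rho$ can be weakened to $k\ge16\epsilon^{-2}\log(n/\gamma)$.

Although Eq.~\eqref{eq:sensitivity} is a hypothesis of the theorem, \cite{gsyz23} also deduce it from the conditions on $\alpha,\beta,\eta$. We include this step too (Lemma~\ref{lem:sensitivity}), and find that $2\alpha\beta/\eta\le\Delta$ suffices.

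\paragraph{Roadmap.}
Section~\ref{sec:related} compares the proof with earlier ones, and Section~\ref{sec:preli} fixes notation. Section~\ref{sec:main} derives the main theorem from one lemma, which is proved in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:app} contains the sensitivity calculation.

\section{RELATED WORK}\label{sec:related}

\subsection{Differential Privacy and Gaussian Sampling}

Blocki, Blum, Datta and Sheffet \cite{bbds12} showed that a Gaussian projection of a matrix with large enough singular values is private. The mechanism used here, with the sensitivity condition in Eq.~\eqref{eq:sensitivity}, is due to Alabi, Kothari, Tankala, Venkat and Zhang \cite[Theorem 5.1]{akt+22}. The privacy theorem in \cite{gsyz23} is a variant of theirs. Its proof expands the privacy loss into chi-squared variables, bounds the mean and the sub-exponential parameters, and applies a tail bound.

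The closest route to ours goes through R\'enyi divergence \cite{bs16,m17}. Geumlek, Song and Chaudhuri \cite{gsc17} take it for sampling from exponential families. Lev et al.\ \cite{lss+25,lss+26} take it for Gaussian sketches whose covariances differ by a matrix of rank one or two, and obtain refined privacy bounds. They start from the formula for the divergence between Gaussians \cite{gal13}, estimate the resulting expression, and convert the estimate to $(\epsilon,\delta)$-DP.

Lemma~\ref{lem:gaussian} is a pointwise form of this method. Its auxiliary density is the classical exponential tilt that underlies both R\'enyi divergence and Chernoff bounds, and we do not claim the tail estimate as new. The savings are that Bernoulli's inequality bounds the normalizing constants in one line, in any rank, and that the same lemma also supplies the accuracy guarantee.

\subsection{Softmax Computation and Error Control}

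The accuracy analysis in \cite{gsyz23} extends that of Deng, Mahadevan and Song \cite{dms23}. It uses a spectral approximation to bound the entries of $B$ by $(1+\epsilon)r$, and then tracks the error through $f$, the row sums and the quotient. Softmax Lipschitz bounds such as \cite{n26} are another way to do this tracking.

We keep the intermediate bound $(1+\epsilon)r$, but obtain it from the diagonal of $B$ alone. This step is the familiar norm estimate for a random projection (see, e.g., \cite{dg03}). We then use the elementary observation that bounded logits give weights close to $1/n$, as in Veli\v ckovi\'c et al.\ \cite[Lemma 2.1]{vpbp25}.

We know of no proof of Theorem~\ref{thm:source} in the literature besides the original. One could be assembled from the R\'enyi analysis above, a separate chi-squared tail bound and a softmax estimate. In our proof, Lemma~\ref{lem:gaussian} takes the place of all of these probabilistic ingredients.

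\section{PRELIMINARY}\label{sec:preli}

\subsection{Notations}

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathbf 1_n$ is the all-ones vector. We write $M\succeq0$ and $M\succ0$ for positive semidefinite (PSD) and positive definite matrices, and $\|M\|_F$ for the Frobenius norm. As in the proofs of \cite{gsyz23}, $\|M\|_\infty:=\max_{i,j}|M_{i,j}|$. (Because of its factor $1/n$, Theorem~\ref{thm:main} also implies Theorem~\ref{thm:source} when $\|\cdot\|_\infty$ is read as the largest absolute row sum.) For an $m\times m$ matrix $\Sigma\succ0$, the distribution $\mathcal N(0,\Sigma)$ has density
\[
(2\pi)^{-m/2}\det(\Sigma^{-1})^{1/2}\exp(-x^\top\Sigma^{-1}x/2).
\]

\subsection{Previous Tools}

Apart from basic linear algebra, we use only the following scalar inequalities.

\begin{fact}\label{fac:scalar}
We have
\begin{itemize}
\item {\bf Part 1} (Bernoulli). $(1+x)^t\ge1+tx$ for $x>-1$ and real $t\ge1$.
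\item {\bf Part 2.} $1+x\le e^x$ for all real $x$.
\item {\bf Part 3.} $1-x\ge e^{-2x}$ and $e^x\le1+x+x^2$ for $0\le x\le1/2$.
\end{itemize}
\end{fact}

\section{MAIN RESULT}\label{sec:main}

\begin{algorithm}[ht]
\caption{The private attention algorithm of \cite{gsyz23}, with its subroutine written out}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{DPAttention}{$X,k$}
\State $A\gets XX^\top$
\State Draw $g_1,\dots,g_k$ independently from $\mathcal N(0,A)$
\State $B\gets\frac1k\sum_{\ell=1}^kg_\ell g_\ell^\top$
\State \Return $B$ and $\D(B)^{-1}f(B)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let $f\in\{\exp,\cosh\}$, $r,\epsilon,\delta\in(0,0.1)$ and $\gamma\in(0,1)$, and let $\Delta$ be as in Eq.~\eqref{eq:parameters}. Assume
\begin{itemize}
\item {\bf Requirement 1.} $XX^\top\succ0$ for every $X\in\mathcal D$, and all neighbors satisfy Eq.~\eqref{eq:sensitivity}.
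\item {\bf Requirement 2.} $k\ge16\epsilon^{-2}\log(n/\gamma)$.
\end{itemize}
Then Algorithm~\ref{alg:main} has the following properties.
\begin{itemize}
\item {\bf Part 1.} If $X\in\mathcal D$ and $\|A\|_\infty\le r$, then with probability at least $1-\gamma$,
\[
\|\D(A)^{-1}f(A)-\D(B)^{-1}f(B)\|_\infty\le4(1+\epsilon+2r)r/n.
\]
\item {\bf Part 2.} It is $(\epsilon,\delta)$-DP.
\end{itemize}
\end{theorem}

This contains Theorem~\ref{thm:source}: good datasets have $XX^\top\succ0$, and $\rho<0.1\epsilon$ gives
\[
k>100\epsilon^{-2}(n^2+\log(1/\gamma))\ge16\epsilon^{-2}\log(n/\gamma).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each part is one application of Lemma~\ref{lem:gaussian}.

\medskip\noindent{\bf Proof of Part 1.}
Fix $i\in[n]$. The variables $y_\ell:=(g_\ell)_i/\sqrt{A_{i,i}}$, $\ell\in[k]$, are independent standard Gaussians, and $B_{i,i}=A_{i,i}\|y\|_2^2/k$. Put $\theta:=\epsilon/4$, and let $p$ and $q$ be the joint densities of $k$ independent samples from $\mathcal N(0,1)$ and from $\mathcal N(0,1/(1+\theta))$. If $B_{i,i}>(1+\epsilon)A_{i,i}$, then
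\[
\log\frac{p(y)}{q(y)}=\frac\theta2\|y\|_2^2-\frac k2\log(1+\theta)\ge\frac\theta2(\|y\|_2^2-k)>2k\theta^2.
\]
By Lemma~\ref{lem:gaussian} with $t=1$ and $a=2k\theta^2$, this has probability at most $e^{-k\theta^2}\le\gamma/n$. Hence, with probability at least $1-\gamma$, every diagonal entry of $B$ is at most $s:=(1+\epsilon)r$. Since $B$ is PSD, we then have $|B_{i,j}|\le\sqrt{B_{i,i}B_{j,j}}\le s$ for all $i,j$.

So the entries of both $A$ and $B$ lie in $[-s,s]$, which $f$ maps into $[e^{-s},e^s]$. Every entry of either attention matrix therefore lies in the interval $[e^{-2s}/n,\,e^{2s}/n]$. The length of this interval is
\[
\frac{e^{2s}-e^{-2s}}{n}\le\frac{4s+4s^2}{n}\le\frac{4(1+\epsilon+2r)r}{n},
\]
where the first step uses Fact~\ref{fac:scalar} and $2s\le1/2$, and the second uses $(1+\epsilon)^2\le2$.

\medskip\noindent{\bf Proof of Part 2.}
Now let $p$ and $q$ be the densities of $g=(g_1,\dots,g_k)$ on neighboring inputs $X$ and $\wt X$. Put $L:=\log(1/\delta)$ and $t:=2L/\epsilon\ge1$. The definition of $\Delta$ gives $t\Delta\le0.2$ and $kt^2\Delta^2\le0.04L$. By Lemma~\ref{lem:gaussian} with $\theta=\Delta$ and $a=\epsilon$,
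\[
\Pr_{g\sim p}[p(g)>e^\epsilon q(g)]\le e^{0.04L-2L}\le\delta.
\]
Outside this event $p\le e^\epsilon q$, so $\int_Sp\le e^\epsilon\int_Sq+\delta$ for every measurable set $S$. The output is a function of $g$ alone, so we may take $S$ to be the preimage of any measurable set of outputs.
\end{proof}

The interval argument also shows a limitation of the statement: the constant output $B=0$ meets the same error bound and is perfectly private. The mere existence of a private algorithm with this error is thus immediate. The content of Theorem~\ref{thm:source} is that Algorithm~\ref{alg:main} has these properties, and that is what we have proved. We did not need the spectral approximation of $A$ by $B$, which \cite{gsyz23} use as an intermediate step and which is not part of the theorem.

\section{TECHNIQUE OVERVIEW}\label{sec:tech}

We must show that a Gaussian density $p$ puts little mass where it is much larger than a nearby Gaussian density $q$. To do so, we move the inverse covariance of $p$ in the direction opposite to $q$, and $t$ times as far. This gives a third density $w$ for which $(q/p)^t(w/p)$ is constant. Wherever $p$ is large compared with $q$, it is then small compared with $w$, whose total mass is one.

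\subsection{Analysis of Gaussian Sampling Mechanism}

\begin{lemma}[Three densities]\label{lem:gaussian}
Let $\Sigma_1,\Sigma_2\succ0$ be $m\times m$ matrices. Let $p$ and $q$ be the joint densities of $k$ independent samples from $\mathcal N(0,\Sigma_1)$ and from $\mathcal N(0,\Sigma_2)$. Assume
\begin{itemize}
\item {\bf Requirement 1.} The matrix $E:=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2}-I$ satisfies $\|E\|_F\le\theta$.
\item {\bf Requirement 2.} $t\ge1$ and $t\theta\le1/2$.
\end{itemize}
Then, for every real $a$,
\[
\Pr_{g\sim p}[p(g)>e^aq(g)]\le\exp(kt^2\theta^2-ta).
\]
\end{lemma}

\begin{proof}
The eigenvalues $u_1,\dots,u_m$ of the symmetric matrix $E$ satisfy $\sum_ju_j^2\le\theta^2$, so $|tu_j|\le1/2$. Hence
\[
\Sigma_1^{-1}-t(\Sigma_2^{-1}-\Sigma_1^{-1})=\Sigma_1^{-1/2}(I-tE)\Sigma_1^{-1/2}\succ0.
\]
Let $w$ be the joint density of $k$ independent centered Gaussians with this inverse covariance. With $H(g):=\frac12\sum_{\ell=1}^kg_\ell^\top(\Sigma_2^{-1}-\Sigma_1^{-1})g_\ell$, the density formula gives
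\[
q/p=\det(I+E)^{k/2}e^{-H},\qquad w/p=\det(I-tE)^{k/2}e^{tH}.
\]
Therefore, at every point,
\begin{align}\label{eq:three}
\Big(\frac qp\Big)^t\,\frac wp
=\prod_{j=1}^m\big((1+u_j)^t(1-tu_j)\big)^{k/2}
\ge\prod_{j=1}^m(1-t^2u_j^2)^{k/2}
\ge e^{-kt^2\theta^2},
\end{align}
where the second step is Bernoulli's inequality and the third uses $1-x\ge e^{-2x}$. On the set where $p>e^aq$, Eq.~\eqref{eq:three} gives $p\le e^{kt^2\theta^2-ta}\,w$. Integrating over this set proves the lemma, since $\int w=1$.
\end{proof}

\subsection{Sensitivity for PSD Matrix}

The proof of Theorem~\ref{thm:source} is now complete. The next lemma, proved in Appendix~\ref{sec:app}, shows in addition that the hypothesis in Eq.~\eqref{eq:sensitivity} can be dropped from it.

\begin{lemma}\label{lem:sensitivity}
If $X$ and $\wt X$ are $(\alpha,\eta)$-good neighbors, then the left side of Eq.~\eqref{eq:sensitivity} is at most $2\alpha\beta/\eta$.
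\end{lemma}

\section{CONCLUSION}\label{sec:conclusion}

The private attention theorem of \cite{gsyz23} rests on a single inequality, Eq.~\eqref{eq:three}. In dimension $n$ it gives privacy. In dimension one it bounds the diagonal of the released matrix, which confines both attention matrices to the same short interval. Only this last step relies on the logits being small. For large logits the privacy proof is unchanged, but a useful accuracy bound would have to compare $B$ with $A$ directly.

\begin{thebibliography}{DMNS06}

\bibitem[AKT+22]{akt+22}
D.~Alabi, P.~K. Kothari, P.~Tankala, P.~Venkat, and F.~Zhang.
Privately estimating a Gaussian: Efficient, robust and optimal.
arXiv:2212.08018, 2022.

\bibitem[BBDS12]{bbds12}
J.~Blocki, A.~Blum, A.~Datta, and O.~Sheffet.
The Johnson--Lindenstrauss transform itself preserves differential privacy.
In {\em FOCS}, 2012. arXiv:1204.2136.

\bibitem[BS16]{bs16}
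M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In {\em TCC}, 2016.

\bibitem[DG03]{dg03}
S.~Dasgupta and A.~Gupta.
An elementary proof of a theorem of Johnson and Lindenstrauss.
{\em Random Structures \& Algorithms}, 22(1):60--65, 2003.

\bibitem[DKM+06]{dkm+06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation.
In {\em EUROCRYPT}, 2006.

\bibitem[DMNS06]{dmns06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In {\em TCC}, 2006.

\bibitem[DMS23]{dms23}
Y.~Deng, S.~Mahadevan, and Z.~Song.
Randomized and deterministic attention sparsification algorithms for over-parameterized feature dimension.
arXiv preprint, 2023.

\bibitem[GAL13]{gal13}
M.~Gil, F.~Alajaji, and T.~Linder.
R\'enyi divergence measures for commonly used univariate continuous distributions.
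{\em Information Sciences}, 249:124--131, 2013.

\bibitem[GSC17]{gsc17}
J.~Geumlek, S.~Song, and K.~Chaudhuri.
R\'enyi differential privacy mechanisms for posterior sampling.
In {\em NeurIPS}, 2017. arXiv:1710.00892.

\bibitem[GSYZ23]{gsyz23}
Y.~Gao, Z.~Song, X.~Yang, and Y.~Zhou.
Differentially private attention computation.
arXiv:2305.04701, 2023.

\bibitem[LSS+25]{lss+25}
O.~Lev, V.~Srinivasan, M.~Shenfeld, K.~Ligett, A.~Sekhari, and A.~C. Wilson.
The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches.
arXiv:2505.24603, 2025.

\bibitem[LSS+26]{lss+26}
O.~Lev, M.~Shenfeld, V.~Srinivasan, K.~Ligett, and A.~C. Wilson.
The fast mixing mechanism for differential privacy.
arXiv:2605.30600, 2026.

\bibitem[Mir17]{m17}
I.~Mironov.
R\'enyi differential privacy.
In {\em CSF}, 2017. arXiv:1702.07476.

\bibitem[Nai26]{n26}
P.~Nair.
Softmax is $1/2$-Lipschitz: A tight bound across all $\ell_p$ norms.
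{\em Transactions on Machine Learning Research}, 2026. arXiv:2510.23012.

\bibitem[VPBP25]{vpbp25}
P.~Veli\v ckovi\'c, C.~Perivolaropoulos, F.~Barbero, and R.~Pascanu.
Softmax is not enough (for sharp size generalisation).
In {\em ICML}, 2025. arXiv:2410.01104.

\bibitem[VSP+17]{vsp+17}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, {\L}.~Kaiser, and I.~Polosukhin.
Attention is all you need.
In {\em NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{PROOF OF THE SENSITIVITY LEMMA}\label{sec:app}

We use the same rank-two decomposition as \cite[Lemma D.1]{gsyz23}. Working in the Frobenius norm throughout saves their factor $\sqrt n$.

\begin{proof}[Proof of Lemma~\ref{lem:sensitivity}]
Let $A=XX^\top$ and $\wt A=\wt X\wt X^\top$, and let $x$ and $\wt x$ be the columns in which the datasets differ. Then
\[
\|A-\wt A\|_F=\|x(x-\wt x)^\top+(x-\wt x)\wt x^\top\|_F\le2\alpha\beta.
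\]
For the square matrix $C:=A^{1/2}\wt A^{-1/2}$, the symmetric matrices $CC^\top$ and $C^\top C$ have the same eigenvalues. Hence
\[
\|A^{1/2}\wt A^{-1}A^{1/2}-I\|_F
=\|C^\top C-I\|_F
=\|\wt A^{-1/2}(A-\wt A)\wt A^{-1/2}\|_F
\le2\alpha\beta/\eta,
\]
where the last step uses $\wt A\succeq\eta I$.
\end{proof}

\end{document}
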